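# Learning treatment effects when need can only be ranked

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency that randomizes a scarce service in order to evaluate it must decide how strongly to favor applicants with greater need. Given a numerical measure of need, Wilder and Welle (2025) compute the Pareto frontier between targeting utility and the variance of the estimated average treatment effect. Many need scores, however, only put applicants in order. We ask how much of the frontier can be reached from the order alone. In their default variance model, for every budget and every attainable variance target, we construct one rank-based policy that meets both and obtains at least a fraction $\rho^*=0.8491\ldots$ of the optimal utility, simultaneously for every utility function consistent with the ranking. The constant solves $2\rho+\ln(2-2\rho)=\frac12$ and cannot be improved. If at most half of the population can be treated and the study may use $\kappa$ times the sample of a randomized trial, a lottery with just two tiers obtains a fraction $1-\frac1{4\kappa}$, which is sharp for two tiers. When variance proxies differ across individuals and are at least as large under treatment as under control, the sharp constant falls to $\frac12$.

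## 1 Introduction

Public services commonly ration a limited resource by scoring applicants and serving them from the top of the list. This directs help toward need, but it produces little evidence about whether the service works. A randomized controlled trial (RCT) produces the evidence and ignores the list. Wilder and Welle (2025) connect these two practices by a Pareto frontier of randomized policies. Each policy on the frontier delivers the most targeting utility possible at a given precision for the average treatment effect (ATE).

The interior of this frontier requires information that neither endpoint does. Need-based targeting and the RCT are unchanged if every score is squared or replaced by its percentile. The optimized policies change, because they depend on *how much* needier one applicant is than another. An agency may have no view on this. Twelve points on an intake questionnaire need not mean twice the need of six. Stakeholders who agree to prioritize by predicted risk may still disagree about the weight owed to the worst cases.

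We therefore ask: can a policymaker who knows only the ranking compete with one who knows the utilities, using the same budget and reaching the same precision? The ranking is compatible with need that is concentrated on a handful of people, with need that is spread almost evenly, and with everything between. A single policy has to serve all of these cases, and a policy optimized for the wrong one can do no better than an RCT.

We find that the ranking always suffices for 84.9% of the optimal utility, and that no larger guarantee is possible. After reviewing related work, we identify the best rank-based policy for every budget and precision, and show how to run it from pairwise comparisons. We then give three sharp guarantees: for this policy, for lotteries with only two treatment probabilities, and for designs that account for unequal outcome variances. All proofs are in the appendix.

## 2 Related work

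Our model and benchmark are those of Wilder and Welle (2025). They observe that scores are often built by hand, and they discuss recalibrating a risk score against held-out outcomes, but their guarantees concern one specified utility function. Lee et al. (2026) extend the framework to priority queues, again for a specified utility. Narita (2021) incorporates participants' preferences into assignment probabilities, and Fang et al. (2025) tilt a lottery toward cardinal welfare under a divergence penalty. To our knowledge, no earlier work gives a design that approximates the frontier on every scale of need at once.

Tie-breaker designs make a similar tradeoff within a regression model (Owen and Varian, 2020). Closest to our two-tier result is the theorem of Li and Owen (2023) that, in a two-line model with a given running variable, some optimal monotone design has two levels. In the nonparametric problem considered here, two levels are generally suboptimal. We determine their worst-case loss, using a design that does not depend on the scale of the score.

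Finally, the cost of having only ordinal information is studied in social choice under the name *distortion* (Procaccia and Rosenschein, 2006). The reduction from monotone utilities to prefixes of a ranking is standard. It underlies rank approximation (Chakrabarty and Swamy, 2014) and simultaneous optimization by majorization (Goel and Meyerson, 2006; Gupta et al., 2023), whose guarantees for general convex feasible sets deteriorate logarithmically with the size of the problem. Our optimal policy is built from a least upper bound in the increasing convex order, a construction also used in robust risk evaluation (Mao et al., 2022; Khribch and Chérief-Abdellatif, 2026). A qualitative ancestor is Lorentz's (1961) comparison of Orlicz spaces with spaces defined by rearrangements. We claim none of these tools as new. Our contribution is that the ATE variance admits a universal constant, together with the exact values of the constants.

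## 3 Methods

Individuals have covariates $X$, drawn iid. The policymaker knows each individual's rank $R=R(X)$, which is uniform on $(0,1)$, with smaller values indicating greater need. Ties are broken by a random number included in $X$. A *policy* is a measurable function $p(X)\in(0,1)$ giving the probability of treatment. A *scale* is a nonincreasing function $u:(0,1)\to[0,1]$ with positive integral. On scale $u$, the targeting utility of $p$ is $\mathbb E[p(X)u(R)]$.

### 3.1 Formalization of objectives

Following Wilder and Welle, we measure estimation error by

$$V(p)=\mathbb E\left[\frac{a_1(X)}{p(X)}+\frac{a_0(X)}{1-p(X)}\right].$$

Here $a_0,a_1$ are known proxies for the conditional outcome variances, bounded above and away from zero. When the proxies are exact, $V$ is the part of Hahn's (1998) efficiency bound that depends on the design. We consider both of Wilder and Welle's variance models.

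**Example 1.** Their default, which is minimax when the variances are only known to be bounded, sets $a_0=a_1=1$. Then $V(p)=\mathbb E[\phi(p)]$, where

$$\phi(x)=\frac1x+\frac1{1-x}.$$

An RCT that treats a fraction $b$ has $V=\phi(b)$. We interpret the requirement $V\le\kappa\phi(b)$ as allowing $\kappa$ times its sample size. Replacing $p$ by $\mathbb E[p\mid R]$ preserves the budget and all utilities and does not increase $V$. In this example we may therefore treat policies as functions of rank.

**Example 2.** With historical data, they take $a_0$ to be an estimate of the control variance and $a_1=a(X)a_0(X)$. Both of their suggestions for binary outcomes have $a(X)\ge1$.

### 3.2 Competing with every scale

Fix a budget $b\in(0,1)$ and a variance target $v<\infty$ for which

$$\mathcal P=\{p:\ \mathbb E[p]\le b,\ V(p)\le v\}$$

is nonempty. A policymaker who knows the scale can obtain $U^*(u)=\sup_{q\in\mathcal P}\mathbb E[q\,u(R)]$. As $v$ varies, this traces the frontier of Wilder and Welle. We omit their auxiliary restriction to probabilities in $[\gamma,1-\gamma]$. Define the competitive ratio of a policy, and its best feasible value, by

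$$\mathrm{CR}(p)=\inf_u\frac{\mathbb E[p\,u(R)]}{U^*(u)},\qquad \mathrm{CR}^*(b,v)=\sup_{p\in\mathcal P}\mathrm{CR}(p).$$

Let $S_p(s)=\mathbb E[p\,\mathbf 1\{R\le s\}]$ be the amount of treatment given to the neediest fraction $s$, and let $S(s)=\sup_{q\in\mathcal P}S_q(s)$. Every scale is a mixture of step functions:

$$\mathbb E[p\,u(R)]=\int_0^1S_p\big(\Pr(u(R)>t)\big)\,dt. \tag{1}$$

Since step functions are themselves scales, it follows that

$$\mathrm{CR}(p)\ge\rho\quad\Longleftrightarrow\quad S_p(s)\ge\rho S(s)\ \text{ for all }s\in[0,1]. \tag{2}$$

This shows the danger of guessing a scale. Consider Example 1 with $b\le\frac12$ and $v>\phi(b)$. A sufficiently small group can be treated with any fixed probability below one, so $S(s)/s\to1$ as $s\to0$. The RCT therefore has competitive ratio $b$. The frontier policy for the scale $\mathbf 1\{R\le1-\eta\}$ is constant on that group, so its ratio is at most $b/(1-\eta)$. Both ratios vanish as the resource becomes scarce.

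### 3.3 Computing optimal policies

In Example 1, Jensen's inequality reduces $S(s)$, for $0<s<1$, to a program in two variables $x,x'\in(0,1)$:

$$S(s)=\max\{sx:\ sx+(1-s)x'\le b,\ \ s\phi(x)+(1-s)\phi(x')\le v\}. \tag{3}$$

This function depends only on $b$ and $v$. The best rank-based policy follows its derivative until it reaches a floor.

**Proposition 1.** *In Example 1, $S$ is concave, nondecreasing and 1-Lipschitz. For $\rho\in(0,1)$, define*

$$p_\rho(r)=\max\{\rho S'(r),\,y\},$$

*where $S'$ is the right derivative and $y$ is the largest number in $(0,\frac12]$ for which $\mathbb E[p_\rho]\le b$. Then $p_\rho$ minimizes $V$ among all policies with $\mathbb E[p]\le b$ and $\mathrm{CR}(p)\ge\rho$. Consequently,*

$$\mathrm{CR}^*(b,v)=\sup\{\rho\in(0,1):V(p_\rho)\le v\}.$$

The best ratio can thus be found by bisection, without any data. The policy is monotone, so a needier applicant never has a lower chance of treatment.

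### 3.4 Finite-sample guarantees

Population ranks are usually unknown. Suppose instead that each arrival is compared with $n-1$ independent past applicants, and let $N\in\{1,\dots,n\}$ be the arrival's position among these $n$ people. Given a rank-based policy $p$, treat the arrival with probability $\bar p_N$, where $\bar p_i=n\int_{(i-1)/n}^{i/n}p(r)\,dr$.

**Proposition 2.** *In Example 1, with expectations taken over the arrival and the past applicants, $\mathbb E[\bar p_N]=\mathbb E[p]$ and $\mathbb E[\phi(\bar p_N)]\le V(p)$. For every scale $u$,*

$$\mathbb E[\bar p_N\,u(R)]\ge\mathbb E[p\,u(R)]-\frac1{4\sqrt n}.$$

## 4 Results

**Primary result.** Let $\rho^*=0.8491\ldots$ be the unique solution in $(\frac12,1)$ of

$$2\rho+\ln(2-2\rho)=\tfrac12. \tag{4}$$

**Proposition 3.** *In Example 1, for every budget $b$ and every attainable variance target $v$, the policy $p_{\rho^*}$ belongs to $\mathcal P$ and satisfies*

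$$\mathbb E[p_{\rho^*}\,u(R)]\ \ge\ \rho^*\,U^*(u)\qquad\text{for every scale }u.$$

*The constant is sharp: $\inf_{b,v}\mathrm{CR}^*(b,v)=\rho^*$.*

The guarantee requires no additional budget, no additional samples and no assumption on the distribution of need. Given the ranking, learning the true scale can improve on this policy by less than 18%.

To see why a constant is possible, consider a small budget. After accounting for the budget consumed, raising one person's probability from the floor $y$ to $x$ has a variance cost roughly proportional to $(x-y)^2/x$. This is quadratic near $y$, so a policymaker who knows that need is widespread gives many people a small increase. It is only linear for $x\gg y$, so extra treatment can be concentrated on the very neediest at a bounded cost per unit. That concentration counts toward every prefix in (2) at once. The main work in the proof is to show that the control-arm term $1/(1-p)$, which this intuition ignores, never pushes the ratio below $\rho^*$.

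**Two-tier lotteries.** An agency may prefer a rule with one cutoff. Call a policy *two-tier* if it is constant on $\{R\le\sigma\}$ and on $\{R>\sigma\}$ for some $\sigma\in(0,1)$. The obvious choice follows the RCT with probability $1/\kappa$ and need-based targeting otherwise. Its ratio is $1-(1-b)/\kappa$, which can be arbitrarily close to zero. Moving the cutoff reduces the worst-case loss by a factor of four.

**Proposition 4.** *In Example 1, let $b\le\frac12$ and $v=\kappa\phi(b)$ with $\kappa>1$. There is a two-tier policy $p\in\mathcal P$ that treats its top tier with probability $1-\frac1{4\kappa}$ and satisfies*

$$\mathrm{CR}(p)\ge1-\frac1{4\kappa}.$$

*For every $\kappa>1$, no larger ratio can be guaranteed by two-tier policies over all $b\le\frac12$.*

The cutoff and the lower probability are obtained by solving $\mathbb E[p]=b$ and $V(p)=v$. For example, take a budget of 30% and twice the sample size of an RCT. The rule treats about the neediest 24% with probability $7/8$ and everyone else with probability about $0.12$. On every scale, it obtains at least $7/8$ of the utility of the fully optimized design.

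Together, Propositions 3 and 4 give $\mathrm{CR}^*\ge\max\{\rho^*,1-\frac1{4\kappa}\}$ for $b\le\frac12$. The instances that establish sharpness in Proposition 3 have a small budget and a sample size close to that of the RCT.

**Impact of unequal outcome variances.** For general proxies, let

$$\pi(X)=\frac{\sqrt{a_1(X)}}{\sqrt{a_1(X)}+\sqrt{a_0(X)}}$$

be the Neyman allocation, which minimizes $V$ when there is no budget.

**Proposition 5.** *If $\pi(X)\ge\pi_0$ almost surely, then some $p\in\mathcal P$ has $\mathrm{CR}(p)\ge\min\{\pi_0,\frac34\}$. Conversely, for all $b,\pi_0\in(0,1)$ and $\epsilon>0$, there are proxies with $\pi\equiv\pi_0$ and a target $v$ such that $\mathrm{CR}^*(b,v)\le\pi_0+\epsilon$.*

In particular, the sharp constant for Example 2 with $a(X)\ge1$ is $\frac12$. The policy that achieves it gives a top tier its unconstrained Neyman allocation and spends the remaining budget to minimize variance. The ratio is lower than in Example 1 because very noisy outcomes among the neediest can make concentration expensive. Exceeding the Neyman allocation may then be affordable in any one of many groups, but not in all of them together.

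## 5 Discussion

An agency can adopt the frontier between targeting and learning without first agreeing on a numerical measure of need. Under the default variance model, its existing priority list supports a design within a factor $0.849$ of the best design on every consistent scale. Stakeholders who accept the list, however differently they weigh the cases on it, receive this guarantee from the same lottery.

Our guarantees are worst-case statements, and we report no experiments. They concern total targeting utility, the metric used by Wilder and Welle, and do not imply the same fraction of the improvement over an RCT. They do not cover additional fairness constraints or errors in the ranking. We leave open the exact worst-case ratio of unrestricted policies at each fixed $\kappa$, and the sharp form of Proposition 5 for $\pi_0>\frac34$.

## References

Chakrabarty, D. and Swamy, C. (2014). Welfare maximization and truthfulness in mechanism design with ordinal preferences. *ITCS*. arXiv:1312.1831.

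Fang, Y., Ridder, G. and Xie, H. (2025). Improving on a lottery: Efficient estimation of optimal assignment rules. arXiv:2512.19230.

Goel, A. and Meyerson, A. (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44.

Gupta, S., Moondra, J. and Singh, M. (2023). Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Khribch, E. M. and Chérief-Abdellatif, B.-E. (2026). Convex order under a tail envelope. arXiv:2612.04017.

Lee, J., Sundberg, J., Welle, P. and Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.

Li, H. H. and Owen, A. B. (2023). A general characterization of optimal tie-breaker designs. *Annals of Statistics* 51. arXiv:2202.12511.

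Lorentz, G. G. (1961). Relations between function spaces. *Proceedings of the American Mathematical Society* 12.

Mao, T., Wang, R. and Wu, Q. (2022). Model aggregation for risk evaluation and robust optimization. arXiv preprint.

Narita, Y. (2021). Incorporating ethics and welfare into randomized experiments. *Proceedings of the National Academy of Sciences* 118.

Owen, A. B. and Varian, H. (2020). Optimizing the tie-breaker regression discontinuity design. *Electronic Journal of Statistics* 14.

Procaccia, A. D. and Rosenschein, J. S. (2006). The distortion of cardinal preferences in voting. *Cooperative Information Agents X*.

Wilder, B. and Welle, P. (2025). Learning treatment effects while treating those in need. *ACM Conference on Economics and Computation*. arXiv:2407.07596.

## A Proofs

**Proof of Proposition 1.** Each $S_q$ is nondecreasing, 1-Lipschitz and zero at zero, so the same holds for $S$. In the variables $(s,\,sx,\,(1-s)x')$, the constraints in (3) define a convex set, because the perspective of a convex function is convex. Hence $S$ is concave.

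The mean of $\max\{\rho S'(R),y\}$ is continuous and nondecreasing in $y$, and equals $\rho S(1)<b$ at $y=0$. So the floor exists, and either $\mathbb E[p_\rho]=b$ or $y=\frac12$. Since $p_\rho\ge\rho S'$, (2) gives $\mathrm{CR}(p_\rho)\ge\rho$.

For any $y\in(0,\frac12]$, define

$$\ell_y=\phi(y)+\phi'(y)(b-y),\qquad D_y(x)=\int_y^1\phi''(t)(x-t)_+\,dt.$$

Taylor's formula gives $\phi(x)\ge\phi(y)+\phi'(y)(x-y)+D_y(x)$, with equality for $x\ge y$. As $\phi'(y)\le0$, every policy with $\mathbb E[q]\le b$ satisfies

$$V(q)\ge\ell_y+\mathbb E[D_y(q)]. \tag{5}$$

Let $H(t)=\max_{0\le s\le1}(\rho S(s)-ts)\ge0$. If $\mathrm{CR}(q)\ge\rho$, then $\mathbb E(q-t)_+\ge\max_s(S_q(s)-ts)\ge H(t)$. For such a policy, (5) yields

$$V(q)\ge\ell_y+\int_y^1\phi''(t)H(t)\,dt. \tag{6}$$

Now take $q=p_\rho$ and let $y$ be its floor. Equality holds in (5), because $p_\rho\ge y$ and either the budget binds or $\phi'(y)=0$. For $t\ge y$, concavity of $S$ gives $\mathbb E(p_\rho-t)_+=\int_0^1(\rho S'(r)-t)_+\,dr=H(t)$. So equality also holds in (6), and $p_\rho$ has minimum variance. ∎

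**Proof of Proposition 2.** The position $N$ is uniform. This gives the first claim, and with Jensen's inequality the second. Let $B\sim\mathrm{Bin}(n,s)$ count the people with rank at most $s$. By exchangeability and the Lipschitz property of $S_p$,

$$\mathbb E[\bar p_N\mathbf 1\{R\le s\}]=\mathbb E[S_p(B/n)]\ge S_p(s)-\mathbb E(s-B/n)_+.$$

The last expectation equals $\frac12\mathbb E|B/n-s|\le\frac1{4\sqrt n}$. Integrating as in (1) proves the third claim. ∎

We next prepare the proof of the main result. For $0<y\le\frac12<\rho<1$ and $y<t<\rho$, define

$$K_y(t)=\sup_{t/\rho<x<1}\frac{\rho x-t}{D_y(x)},\qquad I(y,\rho)=\int_y^\rho\phi''(t)K_y(t)\,dt.$$

We will see that $I(y,\rho)\le1$ guarantees feasibility of a policy $p_\rho$ with floor $y$. Write $\omega=y/(1-y)\in(0,1]$ and $c=(1-\rho)\omega$.

**Lemma 1.** *We have*

$$2\rho I(y,\rho)=4\int_0^{\rho-c}\left(1+\frac{\rho^3\omega^3}{(\theta+c)^3}\right)M(\theta)\,d\theta,\qquad M(\theta)=\sup_{0<z<\theta}\frac{\theta-z}{(1-z)^2(1+\omega^3/z)}. \tag{7}$$

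*If $\rho>\rho^*$, then $I(y,\rho)>1$ for all sufficiently small $y$.*

*Proof.* For $x\ge y$,

$$D_y(x)=(x-y)^2\left[\frac1{y^2x}+\frac1{(1-y)^2(1-x)}\right].$$

Substitute $x=\omega/(\omega+z)$ and $t=\rho\omega/(\omega+\theta)$. The ranges become $0<z<\theta<\rho-c$, and

$$D_y(x)=\frac{x(1-z)^2(1+\omega^3/z)}{\omega^2},\qquad \rho x-t=\frac{xt(\theta-z)}{\omega}.$$

Thus $K_y(t)=\omega tM(\theta)$. Also $|dt|=t^2\,d\theta/(\rho\omega)$ and $\phi''(t)=2t^{-3}\big(1+\rho^3\omega^3/(\theta+c)^3\big)$. Multiplying these gives (7).

As $\omega\downarrow0$, $M(\theta)$ increases to $\sup_{0<z<\theta}(\theta-z)/(1-z)^2$. This equals $\theta$ for $\theta\le\frac12$, and $1/(4(1-\theta))$ for $\theta\ge\frac12$. By Fatou's lemma,

$$\liminf_{y\to0}\,2\rho I(y,\rho)\ge\tfrac12-\ln(2-2\rho).$$

The left side of (4) is strictly decreasing on $(\frac12,1)$, so this bound exceeds $2\rho$ when $\rho>\rho^*$. ∎

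**Lemma 2.** *$I(y,\rho^*)\le1$ for every $y\in(0,\frac12]$.*

*Proof.* Write $\rho=\rho^*$ and $A=4\omega^3$. Evaluating (4) shows that $0.8491<\rho<0.84915$. Hence

$$c\ge0.15\,\omega,\qquad \rho^3\le0.6123,\qquad \rho^3/(1-\rho)\le4.06,\qquad \rho-c>\tfrac12.$$

*Bounding $M$.* Apply the AM–GM inequality to $1-z=(1-\theta)+(\theta-z)$ and to $\theta(1-z)=z(1-\theta)+(\theta-z)$. This gives

$$\frac{(1-z)^2}{\theta-z}\ge4(1-\theta),\qquad \frac{(1-z)^2}{z(\theta-z)}\ge\frac{4(1-\theta)}{\theta^2}.$$

For $\theta\le\frac12$, the first ratio is also at least $1/\theta$, since $\theta(1-z)^2\ge\theta-2\theta z\ge\theta-z$. Therefore

$$M(\theta)\le\bar M(\theta):=\frac{\theta^2}{\theta+A(1-\theta)}\quad(\theta\le\tfrac12),\qquad M(\theta)\le\frac1{4(1-\theta)(1+\omega^3/\theta^2)}\quad(\theta\ge\tfrac12).$$

*The range $\theta\ge\frac12$.* Since $(\theta+c)^3\ge\theta^2(\theta+3c)$,

$$\frac{1+\rho^3\omega^3/(\theta+c)^3}{1+\omega^3/\theta^2}\le1+\frac{\omega^3(\rho^3-3c-\theta)_+}{\theta^3}.$$

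On $[\frac12,\rho^3]$ we have $\theta^3(1-\theta)\ge\frac1{16}$. So this range contributes to (7) at most

$$\int_{1/2}^{\rho-c}\frac{d\theta}{1-\theta}+8\omega^3\left(\rho^3-\tfrac12-3c\right)_+^2.$$

By (4), the integral equals $2\rho-\frac12-\ln(1+\omega)$. The second term is at most

$$8\omega\big[\omega(0.113-0.45\omega)_+\big]^2\le8\omega\,(0.113^2/1.8)^2\le0.001\,\omega.$$

It therefore suffices to prove

$$I_1+I_2\le\tfrac12+\ln(1+\omega)-0.001\,\omega, \tag{8}$$

where $I_1=4\int_0^{1/2}\bar M(\theta)\,d\theta$ and $I_2=A\rho^3\int_0^{1/2}\bar M(\theta)(\theta+c)^{-3}\,d\theta$.

*The range $\theta\le\frac12$.* For $\alpha,\beta>0$, define

$$J(\alpha,\beta)=\int_0^1\frac{\nu^2\,d\nu}{\alpha\nu+\beta(1-\nu)}.$$

Write the denominator of $\bar M$ as $(1+A)\theta+A(1-2\theta)$. Substitute $\nu=2\theta$ in $I_1$. In $I_2$, substitute $\nu=(1+2c)\theta/(\theta+c)$, for which $1-\nu=c(1-2\theta)/(\theta+c)$. We obtain

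$$I_1=J(1+A,\,2A),\qquad I_2=\frac{A\rho^3}{(1+2c)^2}\,J\big(c(1+A),\,A(1+2c)\big).$$

We use three bounds on $J$:

- (i) $J\le\frac1{2\alpha}$, by dropping $\beta(1-\nu)$.
- (ii) $J\le\frac1{4\alpha}+\frac1{12\beta}$, because $\frac1{\alpha\nu+\beta(1-\nu)}\le\frac\nu\alpha+\frac{1-\nu}\beta$.
- (iii) $J\le\frac1{2\alpha+\beta}$ when $\alpha\ge\beta$. This is Jensen's inequality for the concave function $\nu/(\beta+(\alpha-\beta)\nu)$ under the density $2\nu$.

In particular, (ii) gives

$$I_2\le\frac W{1+A}+\frac{0.0511}{(1+0.3\omega)^3},\qquad W=\frac{4.06\,\omega^2}{(1+0.3\omega)^2}. \tag{9}$$

*Case $\omega\le0.1$.* By (i), $I_1\le\frac12$ and $I_2\le A\rho^3/(2c)\le8.12\,\omega^2\le0.812\,\omega$. Since $\ln(1+\omega)\ge0.95\,\omega$, (8) holds.

*Case $0.1\le\omega\le0.5$.* By (iii), $I_1\le\frac12-\frac A{1+2A}$. The second summand in (9) is at most $0.047$. Here $W\ge3\omega^2$, so

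$$W(1+2A)-2A(1+A)\ge\omega^2(1-2\omega)(3-2\omega-4\omega^2+16\omega^3)\ge0.$$

Consequently,

$$\frac W{1+A}-\frac A{1+2A}=W-A-A\left(\frac W{1+A}-\frac{2A}{1+2A}\right)\le W-A,$$

and $I_1+I_2\le\frac12+W-4\omega^3+0.047$. On $[0,\frac12]$, convexity gives $(1+0.3\omega)^{-2}\le1-0.48\omega$, so $W\le4.06\omega^2-1.92\omega^3$. Also

$$\ln(1+\omega)\ge\frac{2\omega}{2+\omega}\ge\omega-\frac{\omega^2}2+\frac{\omega^3}5.$$

The right side of (8) therefore exceeds the left side by at least

$$6.12\omega^3-4.56\omega^2+\omega-0.048=\left(\omega-\tfrac13\right)^2(6.12\omega-0.48)+\tfrac{0.016}{3}>0.$$

*Case $0.5\le\omega\le1$.* The integral $I_1$ decreases in $A$, so (iii) at $A=\frac12$ gives $I_1\le\frac14$. By AM–GM with three terms, $1+4\omega^3\ge3\cdot4^{1/3}\omega^2$ and $\omega+4\omega^4\ge3\omega^2$. Hence

$$(1+0.3\omega)^2(1+A)\ge(1+4\omega^3)+0.6(\omega+4\omega^4)\ge6.56\,\omega^2.$$

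Now (9) gives $I_2\le0.619+0.034$, so $I_1+I_2\le0.903$. The right side of (8) is at least $\frac12+\ln1.5-0.001>0.904$. ∎

**Proof of Proposition 3.** *The guarantee.* Let $\rho=\rho^*$, let $y$ be the floor of $p_\rho$, and put $\Delta=v-\ell_y$. By (5), every $q\in\mathcal P$ has $0\le\mathbb E[D_y(q)]\le\Delta$. For $y<t<\rho$, the inequality $\rho x-t\le K_y(t)D_y(x)$ holds for all $x\in(0,1)$. So for all $q\in\mathcal P$ and all $s$,

$$\rho S_q(s)-ts=\mathbb E[(\rho q-t)\mathbf 1\{R\le s\}]\le K_y(t)\,\Delta.$$

Thus $H(t)\le K_y(t)\Delta$. For $t\ge\rho$ we have $H(t)=0$, since $S(s)\le s$. Equality holds in (6) for $p_\rho$, so Lemma 2 gives

$$V(p_\rho)\le\ell_y+\Delta\,I(y,\rho)\le v.$$

The budget and the utility guarantee follow from Proposition 1.

*Sharpness.* Fix $\rho\in(\rho^*,1)$. By Lemma 1, we can choose $b<\frac12$ with $I(b,\rho)>1$. Set $v=\phi(b)+\Delta$ and let $\Delta\downarrow0$.

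Fix $x\in(b,1)$ and $\eta\in(0,1)$. Treat the neediest fraction $s=\eta\Delta/D_b(x)$ with probability $x$, and the rest with probability $(b-sx)/(1-s)=b-O(\Delta)$. This policy has mean $b$ and variance $\phi(b)+\eta\Delta+O(\Delta^2)$, so it lies in $\mathcal P$ for small $\Delta$. Then $H(t)\ge\eta\Delta(\rho x-t)/D_b(x)$. Since $x$ and $\eta$ were arbitrary,

$$\liminf_{\Delta\to0}H(t)/\Delta\ge K_b(t)\qquad(b<t<\rho).$$

By Fatou's lemma, $\int_b^1\phi''(t)H(t)\,dt>\Delta$ for all small $\Delta$. Now (6), with $y=b$, shows that every policy with $\mathbb E[q]\le b$ and $\mathrm{CR}(q)\ge\rho$ has $V(q)>v$. Hence $\mathrm{CR}^*(b,v)\le\rho$. ∎

**Proof of Proposition 4.** *Construction.* Put $\rho=1-\frac1{4\kappa}$. For $t\in(0,1/\kappa]$, let $y=bt$ and $h=\kappa t\le1$. Let $p$ equal $\rho$ on $\{R\le\sigma\}$ and $y$ elsewhere, where $\sigma=(b-y)/(\rho-y)$, so that $\mathbb E[p]=b$. Direct calculation gives

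$$\mathbb E\left[\frac1p\right]=\frac1b+\frac{(\rho-b)(b-y)}{b\rho y},$$

and the analogous identity holds for $1-p$. Adding the two,

$$\frac{V(p)}{\phi(b)}=1+\frac{1-t}t\,G,\qquad G=(1-b)\left(1-\frac b\rho\right)+4b^2h\,\frac{\rho-b}{1-y}.$$

Since $(1-b)y\le t/4\le1-\rho$, we have $(\rho-b)/(1-y)\le1-b$. The last term of $G$ is thus at most $4b^2(1-b)h\le bh$, and so

$$1-G\ge\frac{b(1-b)}\rho+b(1-h)>0. \tag{10}$$

It follows that $V(p)\le v$ at $t=1/\kappa$. As $t\to0$, $V(p)\to\infty$. We can therefore choose $t$ with $V(p)=v$, that is,

$$\kappa-1=\frac{1-t}t\,G,\qquad\text{equivalently}\qquad 1-h=(1-t)(1-G). \tag{11}$$

*The guarantee.* Suppose that $\rho S_q(s)>S_p(s)$ for some $q\in\mathcal P$ and some $s$. Then $\sigma<s<1$, so $S_p(s)=b-y(1-s)$. We may assume $\mathbb E[q]=b$: replacing $q$ by its maximum with a suitable constant in $[0,b]$ neither increases $V$ nor decreases $S_q$.

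Let $\xi=S_q(s)/b$ and $\zeta=(s-S_q(s))/(1-b)$, both in $(0,1)$. Jensen's inequality on $\{R\le s\}$ and on its complement, applied to $1/q$ and $1/(1-q)$, gives

$$\kappa-1\ge(1-b)\frac{(\xi-s)^2}{\xi(1-\xi)}+b\,\frac{(s-\zeta)^2}{\zeta(1-\zeta)}. \tag{12}$$

The inequality $\rho S_q(s)>b-y(1-s)$ can be rewritten in either of the forms

$$y(\xi-s)>(b-y)(1-\xi)+b(1-\rho)\xi,$$

$$(\rho-y)(s-\zeta)>(b-y)(1-\zeta)+b(1-\rho)\zeta.$$

Apply AM–GM to the right sides, square, and substitute into (12). As $4(1-\rho)=1/\kappa$, we obtain

$$\kappa-1>\frac{b(b-y)}{\kappa y^2}\left[1-b+\frac{by^2}{(\rho-y)^2}\right].$$

The factor before the bracket equals $(1-t)/(th)$. By (11) and $\rho<1$,

$$hG>1-b+\frac{by^2}{(1-y)^2}=1-b\,\frac{1-2y}{(1-y)^2}. \tag{13}$$

In particular, $G>\frac12$.

On the other hand, (10) and (11) give $(1-G)(1-b+y)\ge b(1-b)/\rho$. Since $b\le\frac12$, this implies $1-G\ge b/(\rho(1+2y))$. Using (11), $G>\frac12$ and $\rho\le1-t/4$,

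$$1-hG=(1-G)\big(1+(1-t)G\big)\ge\frac b{1+2y}\cdot\frac{6-2t}{4-t}\ge\frac{4b}{3(1+2y)}.$$

This contradicts (13), because

$$\frac4{3(1+2y)}-\frac{1-2y}{(1-y)^2}=\frac{(1-4y)^2}{3(1+2y)(1-y)^2}\ge0.$$

Hence $S_p\ge\rho S$, and (2) applies.

*Sharpness.* Fix $\kappa>1$. Suppose that, along a sequence $b\to0$, there are two-tier policies $p\in\mathcal P$ with $\mathrm{CR}(p)\ge\rho'>0$. Let $x$ and $y$ be their probabilities on $\{R\le\sigma\}$ and $\{R>\sigma\}$. Since $S(s)/s\to1$ as $s\to0$, we have $x\ge\rho'$, and so $\sigma\le b/\rho'\to0$. The variance constraint gives $(1-\sigma)/y\le\kappa\phi(b)$, so $y\ge(1-o(1))\,b/\kappa$.

Fix $0<s<s_0:=2(\kappa-1)/(4\kappa-3)$. Consider the policy equal to $2b$ on $\{R\le s\}$ and to $b(1-2s)/(1-s)$ elsewhere. It has mean $b$, and its value of $V/\phi(b)$ tends to $1+\frac s{2(1-2s)}<\kappa$. For small $b$ it lies in $\mathcal P$, and $\sigma<s$. Therefore

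$$2\rho'bs\le S_p(s)\le b-y(1-s).$$

Letting $b\to0$ and then $s\uparrow s_0$ gives $\rho'\le\frac{\kappa-1+s_0}{2\kappa s_0}=1-\frac1{4\kappa}$. ∎

**Proof of Proposition 5.** *The guarantee.* If $\mathbb E[\pi]\le b$, then $\pi\in\mathcal P$ and $S_\pi(s)\ge\pi_0s\ge\pi_0S(s)$. Assume therefore that $\mathbb E[\pi]>b$.

Write $\phi_X(x)=a_1(X)/x+a_0(X)/(1-x)$, and let $y_\lambda(X)$ minimize $\phi_X(x)+\lambda x$. As $\lambda$ increases from $0$ to $\infty$, $y_\lambda$ decreases continuously and strictly from $\pi$ to $0$. Choose $\lambda_0>0$ with $\mathbb E[y_{\lambda_0}]=b$. This policy minimizes $V$ under the budget, so $V(y_{\lambda_0})\le v$.

For $\lambda\ge\lambda_0$, let $p$ equal $\pi$ on $\{R\le\sigma\}$ and $y_\lambda$ elsewhere, with $\sigma$ chosen so that $\mathbb E[p]=b$. The mean of $p$ is jointly continuous in $(\lambda,\sigma)$ and strictly increasing in $\sigma$. So $\sigma$ is unique and continuous in $\lambda$, and it equals $0$ at $\lambda_0$. It stays bounded away from $1$, because $S_\pi(\sigma)\le b<S_\pi(1)$. Hence $V(p)$ is continuous in $\lambda$ and tends to infinity. Choose $\lambda$ with $V(p)=v$, and write $y=y_\lambda$.

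Let $d_X(x)=\phi_X(x)-\phi_X(y)+\lambda(x-y)\ge0$. Every $q\in\mathcal P$ has $V(q)+\lambda\mathbb E[q]\le V(p)+\lambda\mathbb E[p]$. Also $\phi_X(p)\le\phi_X(y)$ pointwise. Therefore

$$\mathbb E[d_X(q)]\le\mathbb E[d_X(p)]\le\lambda\,\mathbb E[p-y].$$

Since $\lambda=-\phi_X'(y)\le a_1/y^2$,

$$d_X(x)\ge\frac{a_1(x-y)^2}{y^2x}\ge\lambda\,\frac{(x-y)^2}x\ge\lambda\left(\tfrac34x-y\right),$$

where the last step is $(x/2-y)^2\ge0$. For $s\ge\sigma$, these two displays give

$$\tfrac34S_q(s)\le\mathbb E[y\,\mathbf 1\{R\le s\}]+\mathbb E[p-y]=S_p(s).$$

For $s\le\sigma$, we have $S_p(s)\ge\pi_0s\ge\pi_0S(s)$. The guarantee follows from (2).

*The converse.* Fix $\eta\in(0,1)$ and an integer $n$. Let $s_0=0$, and for $k=1,\dots,n$ let $s_k=\frac b2\eta^{n-k}$ and $B_k=(s_{k-1},s_k]$. Define the convex function

$$g(x)=\frac{\pi_0^2}x+\frac{(1-\pi_0)^2}{1-x}-1=\frac{(x-\pi_0)^2}{x(1-x)}\ge4(x-\pi_0)^2.$$

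Set $w=1/|B_k|$ on $B_k$ and $w=1/(1+g(b/2))$ on $(b/2,1)$. Take $a_1=\pi_0^2w(R)$ and $a_0=(1-\pi_0)^2w(R)$. Then $\pi\equiv\pi_0$ and $V(p)=\mathbb E[w(R)(1+g(p))]$. Let $v=n+1+g(1-\eta)$.

For each $k$, the policy equal to $1-\eta$ on $B_k$, to $\pi_0$ on the other blocks and to $b/2$ elsewhere lies in $\mathcal P$. Hence $S(s_k)\ge(1-\eta)^2s_k$.

Now take any $p\in\mathcal P$, and let $m_k=\mathbb E[p\mid R\in B_k]$. Jensen's inequality gives $\sum_kg(m_k)\le1+g(1-\eta)$. If $4n\eta^2\ge1+g(1-\eta)$, some $k$ has $m_k\le\pi_0+\eta$. For this $k$,

$$S_p(s_k)\le s_{k-1}+m_ks_k\le(\pi_0+2\eta)s_k.$$

Thus $\mathrm{CR}^*(b,v)\le(\pi_0+2\eta)/(1-\eta)^2$, which is at most $\pi_0+\epsilon$ for small $\eta$. ∎
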